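# On the Price of Implicit Variance in Two-Stage Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelianov, Gast, Gummadi and Loiseau [EC '20] showed that demographic parity can raise the quality of a selection when groups are assessed with different, unknown noise variances. In two-stage selection, a fraction $\alpha_1$ of the candidates is interviewed and a fraction $\alpha_2$ is hired. There, their guarantee leaves out a range of budgets below $\alpha_1=1/2$. We ask what *any* algorithm can achieve if it sees the group labels and each group's score distribution, but not the noise variances. We work in their model: quality and noise are normal, the population is large, and the shortlist is fixed before the first interview.

For two groups and all budgets $\alpha_2<\alpha_1<1/2$, we give instances in which ranking by raw score is the unique optimal way to shortlist. Hence no mechanism always improves on it. We then study the minimax regret against a decision maker who knows the variances, measured in standard deviations of quality. With at most $k\ge2$ groups of arbitrary sizes and $R=\alpha_1/\alpha_2$ interviews per hire, this regret is zero at $R=1$, positive for every $R>1$, and above $1/8$ at $R=5$. As $R\to\infty$ it equals
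$$(1+o(1))\,\frac{\ln\min\{k,\sqrt{\ln R}\}}{\sqrt{2\ln R}}.$$
If the number of groups is unrestricted, reducing the regret to $o(1/\sqrt{\ln R})$ takes asymptotically $\frac14\sqrt{\pi\ln R}$ times as many interviews, and this constant is sharp.

## 1 Introduction

**Shortlists and quotas.** Employers and funding panels often screen applicants with a cheap score and then examine a shortlist closely. Rules such as the Rooney rule act on this shortlist. Kleinberg and Raghavan [10] showed that such a rule can raise the quality of the selection when one group's scores are biased.

**What is known under implicit variance.** Emelianov et al. [5] found a similar effect with unbiased scores whose precision depends on the group and is unknown to the decision maker. They call this *implicit variance*. With two groups and normal distributions, they compare demographic parity with the *group-oblivious* algorithm, which takes the highest scores. In one stage, parity is strictly better unless exactly half of the candidates are selected. In two stages, it is strictly better if the interview budget $\alpha_1$ exceeds $1/2$, or is close enough to the hiring budget $\alpha_2$. In between, their computations show that parity can lose.

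They also observe numerically that parity among interviewees can widen the disparity among hires, and leave this for future work.

**The part of the variance that stays hidden.** These results concern particular quotas, and a better rule might close the gap. Indeed, a large pool reveals the variance of each group's scores. The optimal one-stage thresholds of [5, §3.1] depend on the variances only through these observable quantities, so in one stage nothing needs to be lost.

The pool does not reveal how much of the score variance is quality and how much is noise. This matters once there is a second stage, because an interview is worth more when the candidate's quality is uncertain. Our question is: *how much does this one hidden number cost the best possible algorithm?*

**Model and overview of the results.** We keep the normal, large-population model of [5] and allow $k$ groups. We call an algorithm *agnostic* if it builds its shortlist from the first-stage data alone.

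Theorem 1 shows that the gap in [5] cannot be closed. Take two groups and $\alpha_2<\alpha_1<1/2$. Suppose, for example, that the low-noise candidates on the group-oblivious shortlist are numerous enough to fill all positions. Then this shortlist is the unique optimum for some variances that fit the data exactly. For those variances, every binding $\gamma$-rule (the family of quotas in [5]) both lowers utility and widens the disparity among hires.

Theorem 2 gives the minimax regret of agnostic algorithms, with its sharp constant as the number $R$ of interviews per hire grows. In contrast, every $\gamma$-rule has unbounded regret for each $R>1$.

Theorem 3 expresses the same price in interviews. One can always match an informed decision maker by giving each group as many interviews as that decision maker has in total. For fixed $k$ and large $R$, this factor $k$ cannot be lowered. For an unrestricted number of groups, the factor needed for regret $o(1/\sqrt{\ln R})$ is asymptotically $\frac14\sqrt{\pi\ln R}$. The lower bounds in Theorems 2 and 3 are worst-case over group sizes and budgets.

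**Related works.** The closest work is [5]. Its journal version [6] adds bias and group-dependent priors and bounds the cost of quotas for an informed decision maker, but treats one stage only. We know of no earlier lower bound for this two-stage model that applies to all algorithms. Group-dependent precision goes back to Phelps [14]. Emelianov et al. [4] compare per-stage and final fairness when the distributions are known. Fershtman and Pavan [7] show, in a sequential search model, that adding noisily evaluated candidates to the pool can reduce their hiring. Garg et al. [8] study Bayesian admissions with unequal precision.

The value of inspecting uncertain options is classical [18]. Choosing a set for its top order statistics is studied in [9, 13] with known distributions. In [2, 12], one item is selected in one stage, with known noise and an unknown prior or adversarial values.

Our algorithm adapts the peeling of coresets by Agarwal, Har-Peled and Yu [1]. The square root arises as it does in Dudley's approximation of convex curves [3]. Our fractional covers resemble the mixtures used in universal coding [17], and we bound them through the quadratic form that underlies maximum diversity [11].

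## 2 The Model

### 2.1 Implicit variance and pools

There is a unit mass of candidates, and group $G$ has mass $p_G>0$. A candidate has quality $W\sim\mathcal N(0,\sigma_W^2)$, independent of the group, and score
$$\hat W=W+\sigma_G\varepsilon,$$
where $\sigma_G>0$ and $\varepsilon$ is an independent standard normal. Taking the mean to be zero loses nothing, since it is observable and we only compare utilities by differences.

Let $v_G=\sigma_W^2+\sigma_G^2$. We call $(p_G,v_G)_G$ the *pool*. A value $\sigma_W>0$ is *compatible* with the pool if $\sigma_W^2<\min_Gv_G$. The first-stage data $(G,\hat W)$ have the same law for all compatible values.

### 2.2 The two-stage selection problem

The budgets are $0<\alpha_2\le\alpha_1\le1$, and $R=\alpha_1/\alpha_2$. A *shortlist* is a function $a(G,\hat W)\in[0,1]$ giving the probability of an interview. Its size is $|a|=\mathrm E[a]\ge\alpha_2$. Interviews reveal $W$, and the best mass $\alpha_2$ of the interviewees is hired. The utility $\mathcal U(a)$ is the mean quality of the hires. Write
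$$N_a(\theta)=\mathrm E[a\,\mathbf 1_{W>\theta}],\qquad F_a(\theta)=\min\{1,N_a(\theta)/\alpha_2\}.$$
Then $F_a(\theta)$ is the fraction of hires with quality above $\theta$, so
$$\mathcal U(a')-\mathcal U(a)=\int\big(F_{a'}(\theta)-F_a(\theta)\big)\,d\theta. \tag{1}$$
In particular, enlarging a shortlist never hurts. Since $W\le\theta+(W-\theta)^+$,
$$\mathcal U(a)\le\theta+\frac1{\alpha_2}\mathrm E[a\,(W-\theta)^+]\quad\text{for all }\theta. \tag{2}$$
Equality holds at the *hiring bar*, where $N_a(\theta)=\alpha_2$, or as $\theta\to-\infty$ if $|a|=\alpha_2$. This is the formula of Rockafellar and Uryasev [16]. It shows that $\mathcal U$ is concave, so randomizing over shortlists gains nothing.

### 2.3 Selection algorithms and regret

Let $x_G$ and $y_G$ be the fractions of group $G$ that are interviewed and hired.

*Group-oblivious.* This algorithm interviews the mass $\alpha_1$ of highest scores.

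*$\gamma$-rule.* For two groups and $\gamma\in[0,1]$, this rule moves the rates $x_A,x_B$ from their group-oblivious values toward equality, until each is at least $\gamma$ times the other. It takes the highest scores within each group. Demographic parity is $\gamma=1$.

*Bayesian-optimal.* This benchmark knows $\sigma_W$ and obtains $\mathcal U^{\rm opt}=\sup_{|a|=\alpha_1}\mathcal U(a)$.

*Agnostic.* This is any algorithm whose shortlist depends only on the pool and the budgets.

Suppose that an agnostic algorithm may use $C\ge1$ times as many interviews as the benchmark. The *minimax regret* is
$$\rho_k(R,C)=\sup_{\text{pool, budgets}}\ \ \inf_{|a|\le C\alpha_1}\ \ \sup_{\text{compatible }\sigma_W}\ \frac{\mathcal U^{\rm opt}-\mathcal U(a)}{\sigma_W}.$$
The first supremum is over pools with at most $k$ groups and budgets with ratio $R$. The value $k=\infty$ allows any finite number of groups. We write $\rho_k(R)=\rho_k(R,1)$. The choice $\alpha_1=1$ shows that $\rho_k(R,C)\ge0$.

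### 2.4 Reduction to one hidden parameter

Let $b=\max_G1/v_G$, and put
$$Y=\frac W{\sigma_W^2},\qquad m=\frac{\hat W}{v_G},\qquad\delta_G=b-\frac1{v_G},\qquad\eta=\frac1{\sigma_W^2}-b.$$
Normal conditioning gives
$$Y\mid(G,\hat W)\sim\mathcal N(m,\ \eta+\delta_G),\qquad m\mid G\sim\mathcal N(0,\ b-\delta_G). \tag{3}$$
The *type* $(m,\delta_G)$ of a candidate is observable. Only $\eta$ is hidden, and the compatible values of $\sigma_W$ correspond to $\eta\in(0,\infty)$. In examples we may use a larger $b$. Then (3) still holds, and every $\eta>0$ is still compatible.

From now on, $\theta$, $N_a$ and $F_a$ refer to $Y$. Equations (1) and (2) then hold for $\mathcal V=\mathcal U/\sigma_W^2$. With $D=\eta+b$, the regret of $a$ at $\eta$ is $(\mathcal V^{\rm opt}-\mathcal V(a))/\sqrt D$. A *cutoff shortlist* takes, in each group $G$, the candidates with $m\ge c_G$.

**Summary of the notation.**

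| Symbol | Meaning |
|---|---|
| $R$ | interviews per hire |
| $(m,\delta)$, $\eta$ | observable type, hidden parameter |
| $T$; $\phi,\Phi,\Phi^c$ | a standard normal; its density, cdf and tail |
| $\psi(z)$, $h(z)$ | $\mathrm E(T-z)^+$ and $\phi(z)/\Phi^c(z)$ |
| $\tau=\tau(R)$ | the solution of $\Phi^c(\tau)=1/R$ |
| $H(R)$ | $\mathrm E[T\mid T\ge\tau]=R\phi(\tau)=\tau+R\psi(\tau)$ |

We use the following standard facts. The function $h$ is increasing. For $z>0$ and $y\ge0$,
$$z<h(z)<z+1/z,\qquad\psi(z)\le\phi(z)/z^2,\qquad\psi(z+y)\le e^{-zy}\psi(z).$$
Also $dH/d\ln R=H-\tau$. As $R\to\infty$, we have $\tau\sim\sqrt{2\ln R}$ and $H-\tau\sim1/\tau$.

## 3 Comparison with Group-Oblivious Selection

In this section there are two groups with $v_A>v_B$. Except in Corollary 1, the budgets satisfy $\alpha_2<\alpha_1<1/2$. The group-oblivious shortlist has a score threshold $\hat\theta>0$, so its cutoffs are $c_A=\hat\theta/v_A<c_B=\hat\theta/v_B$. Its rates satisfy $x_A>\alpha_1>x_B$.

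### 3.1 The value of a marginal interview

Let $\theta$ be the hiring bar of this shortlist, and define
$$e_G=\mathrm E\big(c_G+\sqrt{\eta+\delta_G}\,T-\theta\big)^+.$$

**Lemma 3.1 (Optimality).** *If $e_A=e_B$, the group-oblivious shortlist is the unique optimal shortlist of size $\alpha_1$, up to null sets.*

*Proof.* Within each group, $e=\mathrm E[(Y-\theta)^+\mid G,\hat W]$ is strictly increasing in the score. So the group-oblivious shortlist is $a=\mathbf 1_{e\ge e_A}$. Any other $a'$ of the same size has $\mathrm E[(a'-a)e]=\mathrm E[(a'-a)(e-e_A)]<0$. Now apply (2), which is an equality for $a$. ∎

**Lemma 3.2 (Hiring Rates).** *If $e_A\ge e_B$, then $y_A<y_B$.*

*Proof.* In this proof only, scale quality to unit variance and let $\theta$ be the scaled bar. The standardized score $Z$ of group $G$ has threshold $z_G=\hat\theta/\sqrt{v_G}>0$. Its correlation with quality is $\cos t_G$, where $0<t_B<t_A<\pi/2$. For a general correlation $\cos t$, put
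$$y(z,t)=\mathrm P(Z\ge z,\,W\ge\theta),\qquad e(z,t)=\mathrm E(z\cos t+T\sin t-\theta)^+,\qquad r=\frac{\theta-z\cos t}{\sin t}.$$
Up to a common positive factor, $e_G=e(z_G,t_G)$.

We have $\partial_zy=-\phi(z)\Phi^c(r)$. The derivative of a bivariate normal quadrant probability in the correlation is the density at the corner [15], so $\partial_ty=-\phi(z)\phi(r)$.

Define $z(t)$ on $[t_B,t_A]$ by $y(z(t),t)=y_A$. Then $z'=-\phi(r)/\Phi^c(r)<0$, so $z(t)\ge z_A>0$. Along this curve,
$$\frac{d}{dt}e(z(t),t)=(z'\cos t-z\sin t)\Phi^c(r)+\phi(r)\cos t=-z\sin t\;\Phi^c(r)<0.$$
Hence $e(z(t_B),t_B)>e(z_A,t_A)\ge e(z_B,t_B)$. This forces $z(t_B)>z_B$, and so $y_A=y(z(t_B),t_B)<y_B$. ∎

### 3.2 No mechanism always improves selection quality

Let $X\sim\mathcal N(0,v_B)$ be independent of $T$, and define
$$\alpha^\sharp=p_Bx_B+p_A\,\mathrm P\big(X\ge\hat\theta,\ X+\sqrt{v_A-v_B}\,T\ge\hat\theta\big).$$
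This number depends only on the pool and $\alpha_1$. It is at least $(p_B+p_A/2)\,x_B$.

**Theorem 1 (No Safe Mechanism).** *Consider any two-group pool with $v_A>v_B$, and budgets with $\alpha_2<\alpha_1<1/2$ and $\alpha_2\le\alpha^\sharp$. There is a compatible $\sigma_W$ for which:*

1. *every other shortlist of size $\alpha_1$ has strictly lower utility than the group-oblivious one;*
2. *the group-oblivious shortlist has $y_A<y_B$, and every $\gamma$-rule that changes it strictly increases $y_B-y_A$.*

*Proof.* Here $\delta_B=0<\delta_A$. Keep the group-oblivious shortlist $a$ fixed and let $\eta$ range over $[0,\infty)$. The mass $N_a(\theta)$ is continuous in $(\eta,\theta)$ and strictly decreasing in $\theta$. So the bar $\theta(\eta)$ is continuous, and so are $e_A$ and $e_B$.

At $\eta=0$ we have $N_a(c_B)=\alpha^\sharp\ge\alpha_2$. Thus $\theta(0)\ge c_B$, and $e_B=0<e_A$.

As $\eta\to\infty$, the law of $Y/\sqrt\eta$ on the shortlist tends to that of $T$, so $\theta(\eta)/\sqrt\eta\to\tau$. Changing first the mean and then the variance gives
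$$e_B-e_A\ge(c_B-c_A)\,\Phi^c\Big(\frac{\theta(\eta)-c_A}{\sqrt\eta}\Big)-\big(\sqrt{\eta+\delta_A}-\sqrt\eta\big).$$
The right side tends to $(c_B-c_A)/R>0$. Hence $e_A=e_B$ for some $\eta>0$. Lemma 3.1 gives (1), and Lemma 3.2 gives $y_A<y_B$.

A binding $\gamma$-rule raises $c_A$ and lowers $c_B$. If the bar does not fall, then $y_A$ strictly falls. If the bar falls, then $y_B$ strictly rises. Since $p_Ay_A+p_By_B=\alpha_2$, the gap widens in both cases. ∎

**Corollary 1.** *Fix $p_A\in(0,1)$ and budgets $0<\alpha_2\le\alpha_1<1$ with $\alpha_1\ne1/2$. Some agnostic algorithm with budget $\alpha_1$ strictly beats the group-oblivious one for all $\sigma_W$ and all $\sigma_A>\sigma_B$ if and only if $\alpha_1=\alpha_2$ or $\alpha_1>1/2$.*

*Proof.* In these two cases demographic parity does so, by [5, Theorems 1 and 2]. Otherwise $\alpha_2<\alpha_1<1/2$. Since $\alpha^\sharp\to\alpha_1$ as $v_A\downarrow v_B$, Theorem 1 applies to some pool. ∎

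Thus the interval above $\alpha_2$ in which parity helps by [5, Theorem 2] cannot be chosen independently of the variances, whatever mechanism replaces parity.

## 4 Comparison with Bayesian-Optimal Selection

### 4.1 Hard pools

Any finite list of types can be planted in the tails of a pool.

**Lemma 4.1 (Planting).** *Fix types $(m_i,\delta_i)_{i\le k}$ with $0\le\delta_i<b$, a ratio $R>1$, and $\zeta>0$. For all large $M$ there are a pool with $1/v_i=b-\delta_i$ and budgets with ratio $R$ such that, for every $\eta>0$:*

1. *for every probability vector $w$, the value $\mathcal V^{\rm opt}-M$ is at least the mean of the top $1/R$ fraction of the mixture $\sum_iw_i\,\mathcal N(m_i,\eta+\delta_i)$;*
2. *if a shortlist $a$ takes mass $w_i\alpha_1$ from group $i$, with any $w_i\ge0$, then for all $\theta$,*
$$\mathcal V(a)-M\le\theta+R\sum_iw_i\,\mathrm E\big(m_i+\sqrt{\eta+\delta_i}\,T-\theta\big)^++\zeta.$$

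*Proof.* Let $q_i=\Phi^c\big((M+m_i)/\sqrt{b-\delta_i}\big)$. Set $\alpha_1=(\sum_i1/q_i)^{-1}$ and $p_i=\alpha_1/q_i$. Each group $i$ then has mass exactly $\alpha_1$ with $m\ge M+m_i$. Interviewing a fraction $w_i$ of these candidates proves (1).

For (2), apply inequality (2) at $M+\theta$. Replacing each candidate's $m$ by $M+m_i$ lowers the positive part by at most $(m-M-m_i)^+$. Since $h(z)-z<1/z$, this excess integrates over group $i$ to at most $\alpha_1b/(M+m_i)$. The total error is at most $R\sum_ib/(M+m_i)$, which is below $\zeta$ for large $M$. ∎

**Lemma 4.2 (Two Groups).** *For every $R>1$ we have $\rho_2(R)>0$, and $\rho_2(5)>1/8$. For every $R>1$ and $\gamma\in[0,1]$, the regret of the $\gamma$-rule is unbounded over two-group instances.*

*Proof.* Plant the types $B=(0,0)$ and $A=(-\Delta,1)$, where $\Delta\ge\tau$. We may assume $|a|=\alpha_1$. Let $w$ be the share of interviews given to $A$. In the next two paragraphs we omit errors that vanish, uniformly in $w$, as $b\downarrow1$, $\zeta\downarrow0$ and $\eta_0\downarrow0$.

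First take $\eta=\eta_0$. The share $w_0=(1-1/R)/\Phi(\Delta)\le1$ gives a limiting mixture with mass exactly $1/R$ on $[0,\infty)$. The mean of this top part is $\kappa_1w_0$, where $\kappa_1=R\psi(\Delta)$. Lemma 4.1(2) with $\theta=0$ gives $\mathcal V(a)-M\le\kappa_1w$. As $D\to1$, the regret is at least $\kappa_1(w_0-w)$.

Next take $\eta=3$, so that $\sqrt D\to2$. Interviewing only $B$ gives $\mathcal V^{\rm opt}-M\ge\sqrt3H(R)$. Lemma 4.1(2) with $\theta=\sqrt3\tau$ shows that the regret is at least $\kappa_2w$, where
$$\kappa_2=\frac R2\Big[\sqrt3\,\psi(\tau)-2\,\psi\Big(\frac{\sqrt3\tau+\Delta}2\Big)\Big].$$

For large $\Delta$ we have $\kappa_2>0$. Whenever $\kappa_2>0$, minimizing the larger of the two regrets over $w$ gives
$$\rho_2(R)\ge\frac{\kappa_1\kappa_2w_0}{\kappa_1+\kappa_2}>0.$$
For $R=5$ take $\Delta=1$. Then $\tau\approx0.8416$, $\psi(\tau)\approx0.1116$, $\psi(1)\approx0.0833$ and $\psi(1.2289)\approx0.0529$. So $\kappa_1>0.41$, $\kappa_2>0.21$ and $w_0>0.95$, and the bound exceeds $0.13$.

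For the last claim, take $b=2$ and $\eta=1$, and let $M\to\infty$. Then $\alpha_1\to0$ and $p_B/p_A=q_A/q_B\to0$. Every $\gamma$-rule has $x_B\le\alpha_1$, so it gives $B$ a share at most $p_B$ of the interviews. Lemma 4.1(2) with $\theta=-\Delta$ yields $\mathcal V(a)-M\le-\Delta+R+o(1)$, while $\mathcal V^{\rm opt}\ge M$. Here $D=3$ and $\Delta$ is arbitrarily large. ∎

With more groups, we can arrange that each value of $\eta$ calls for a different group.

**Lemma 4.3 (Many Groups).** *Fix an interval $I=[t_-,t_+]\subset(0,\pi/2)$ of length $\ell>0$. Let $j$ and $\Lambda$ satisfy either*

- *$2\le j\le\tau/\ln\tau$ and $\Lambda=1/j$, or*
- *$j=\lceil\tau^2\rceil$ and $\Lambda=\sqrt{8\pi}/(\ell\tau)$.*

*Then, as $R\to\infty$, uniformly in $j$ and in $1\le C\le1/\Lambda$,*
$$\rho_j(R,C)\ge\frac{\sin t_-}{\tau}\Big(\ln\frac1{C\Lambda}-o(1)\Big).$$

*Proof sketch.* Index the groups by $t\in I$, with $\delta=\cot t$, and the hidden values by $s\in I$, with $\eta=\tan s$. Choose the means so that group $s$ is the best one under $\eta=\tan s$. An interview in a nearby group $t$ is then worth about $e^{-\tau^2(s-t)^2/8}$ interviews in group $s$. Averaging over $s$ finds a hidden value under which the effective budget is at most about $C\Lambda\alpha_1$. The full proof is in Appendix A.1.

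### 4.2 Good agnostic shortlists

A *scenario* is a pair $\omega=(\eta,\theta)$ with $\eta>0$. For a type $\xi=(m,\delta)$, define its *distance* to $\theta$ and its probability of exceeding $\theta$ by
$$r_\omega(\xi)=\frac{\theta-m}{\sqrt{\eta+\delta}},\qquad P_\omega(\xi)=\Phi^c(r_\omega(\xi)).$$

Consider a cutoff shortlist $a$. If it contains everybody, its regret is at most zero, so we leave that case aside. For a fixed $\eta$, let
$$r^*(\theta)=\min_{G:\,c_G>-\infty}r_\omega(c_G,\delta_G),\qquad\lambda=\Phi^c(r^*(\theta)).$$
Every omitted candidate has $P_\omega\le\lambda$. The function $r^*$ is an increasing, piecewise linear bijection of $\mathbb R$ with slopes at least $1/\sqrt D$. So for $f\ge0$,
$$\frac1{\sqrt D}\int f(r^*(\theta))\,d\theta\le\int f(r)\,dr. \tag{4}$$

Say that $a$ has *depth $\beta$ at $\omega$* if $\mathrm E[a\min\{P_\omega,\lambda\}]\ge\beta\lambda$. Every cutoff shortlist has depth $0$.

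**Lemma 4.4 (Comparison).** *If $a$ has depth $\beta$ at $\omega$ and $|a'|=\alpha_1$, then*
$$N_a(\theta)\ge\beta\lambda\qquad\text{and}\qquad N_{a'}(\theta)\le N_a(\theta)+(\alpha_1-\beta)\lambda.$$

*Proof.* Write $P_\omega=\min\{P_\omega,\lambda\}+(P_\omega-\lambda)^+$. Since $a=1$ wherever $P_\omega>\lambda$, we have $N_a\ge\beta\lambda+\mathrm E(P_\omega-\lambda)^+$. Also $N_{a'}\le\alpha_1\lambda+\mathrm E(P_\omega-\lambda)^+$. ∎

The *equal-slots* shortlist takes the best mass $\min\{p_G,\beta\}$ of each group. It has size at most $k\beta$. It has depth $\beta$ in every scenario, because the group attaining $r^*$ supplies mass $\beta$ with $P_\omega\ge\lambda$.

For many groups there is a cheaper construction. Call a set $\mathcal R\subset\mathbb R$ *$C$-coverable* if every nonempty finite set $\mathcal X$ of types admits weights $w_\xi\ge0$, of total at most $C$, such that
$$\sum_{\xi\in\mathcal X}w_\xi P_\omega(\xi)\ge\max_{\xi\in\mathcal X}P_\omega(\xi)\qquad\text{whenever }\min_{\xi\in\mathcal X}r_\omega(\xi)\in\mathcal R. \tag{5}$$

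**Lemma 4.5 (Peeling).** *Let $\mathcal R$ be $C$-coverable and $\beta>0$. Every pool has an agnostic cutoff shortlist of size at most $(C+1)\beta$ that either contains everybody or has depth $\beta$ in every scenario with $r^*(\theta)\in\mathcal R$.*

*Proof.* Let the pool have $k$ groups. Choose an integer $n\ge kC$ and put $d=\beta/n$. We mark candidates in $n$ rounds, going down the ranking of each group. Let $z_G$ be the mass marked so far in group $G$.

In each round, call $G$ active if $z_G+Cd<p_G$, and stop if no group is active. Represent an active group by the type that has mass $z_G+Cd$ of the group above it. Take weights $w_G$ satisfying (5) for these representatives. Mark the next mass $w_Gd$ of each active group. Since $w_G\le C$, the newly marked candidates lie above their representative.

At the end, shortlist the best mass $\min\{p_G,z_G+Cd\}$ of each group. The size is at most $nCd+kCd\le(C+1)\beta$.

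Suppose that somebody is omitted and $r^*(\theta)\in\mathcal R$. The group attaining $r^*(\theta)$ was active in every round, with a representative at or above its final cutoff. So in each round, the least distance of a representative is at most $r^*(\theta)$. Raise $\theta$ to a value $\theta'$ at which this least distance equals $r^*(\theta)$, and let $\omega'=(\eta,\theta')$.

Each representative $\xi_G$ has $P_{\omega'}(\xi_G)\le\lambda$. The candidates of $G$ marked in this round have $P_\omega\ge P_{\omega'}(\xi_G)$. By (5), the round contributes at least $d\sum_Gw_GP_{\omega'}(\xi_G)\ge d\lambda$ to $\mathrm E[a\min\{P_\omega,\lambda\}]$. Summing over the rounds gives $\beta\lambda$. ∎

**Lemma 4.6 (Covers).**

1. *If $\tau\ge3$ and $r_0\in[\tau/2,\tau]$, then $\{r_0\}$ is $2e^9\tau$-coverable.*
2. *For fixed $L>0$ and $R\to\infty$, the interval $[\tau,\tau+L/\tau]$ is $C$-coverable with $C=(1+o(1))\frac14\sqrt{\pi\ln R}$.*

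*Proof sketch.* Give each scenario the angle $t$ with $\sin^2t=\eta/(\eta+\delta)$, where $\delta$ belongs to its best type. Scenarios whose angles and distances agree to within $1/\tau$ can share one type, which gives (1). For (2), linear programming duality reduces the claim to a lower bound on a quadratic form. Near the diagonal, its kernel is asymptotically at least $e^{-\tau^2(t-t')^2/8}$, the kernel of Lemma 4.3. The full proof is in Appendix A.2.

### 4.3 The price of implicit variance

**Theorem 2 (Minimax Regret).** *Let $2\le k\le\infty$. Then $\rho_k(1)=0$, $\rho_k(R)>0$ for all $R>1$, and $\rho_k(5)>1/8$. As $R\to\infty$, uniformly in $k$,*
$$\rho_k(R)=(1+o(1))\,\frac{\ln\min\{k,\sqrt{\ln R}\}}{\sqrt{2\ln R}}.$$

*Proof.* If $R=1$, then $\mathcal V(a)=\mathrm E[am]/\alpha_1$. Taking the largest values of $m$ is optimal and agnostic. The next two claims follow from Lemma 4.2.

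*Lower bound.* Apply Lemma 4.3 with $C=1$ and $j=\min\{k,\lfloor\tau/\ln\tau\rfloor\}$. Uniformly in $k$, we have $\ln j=(1+o(1))\ln\min\{k,\sqrt{\ln R}\}$. This gives the bound up to the factor $\sin t_-$, which can be chosen arbitrarily close to $1$.

*Upper bound for $k\le\sqrt{\ln R}$.* Use equal slots with $\beta=\alpha_1/k$. Lemma 4.4 and the concavity of $\min\{1,\cdot\}$ give, for every $a'$ of size $\alpha_1$,
$$F_{a'}(\theta)-F_a(\theta)\le\min\{1,R\lambda\}-\min\{1,R\lambda/k\}.$$
The function $\min\{1,R\Phi^c\}$ is the tail of a law with mean $H(R)$. By (1) and (4), the regret is at most
$$H(R)-H(R/k)\le\frac{\ln k}{\tau(R/k)}=(1+o(1))\frac{\ln k}{\sqrt{2\ln R}}.$$

*Upper bound for larger $k$.* Let $C_0=2e^9\tau$ and $\beta=\alpha_1/(C_0+1)$. Define $r_0$ by $\Phi^c(r_0)=(C_0+1)/R$, so that $r_0\le\tau$ and $r_0\sim\tau$. Lemmas 4.5 and 4.6(1) give a shortlist of size at most $\alpha_1$ with depth $\beta$ whenever $r^*(\theta)=r_0$.

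At that $\theta$ we have $N_a(\theta)\ge\beta\Phi^c(r_0)=\alpha_2$. So $F_a=1$ there and at all smaller $\theta$. At larger $\theta$, Lemma 4.4 with depth $0$ gives $F_{a'}-F_a\le\min\{1,R\lambda\}$. The regret is therefore at most
$$\int_{r_0}^\infty\min\{1,R\Phi^c(r)\}\,dr=\tau-r_0+R\psi(\tau)\le\frac{\ln(C_0+1)}{r_0}+\frac1\tau=(1+o(1))\frac{\ln\sqrt{\ln R}}{\sqrt{2\ln R}}.$$
The inequality uses $\int_{r_0}^\tau h=\ln(C_0+1)$. ∎

The factor $1/\sqrt{\ln R}$ is the natural unit here: multiplying $R$ by a constant changes $H(R)$ by an amount of this order. We now ask how many interviews make the regret negligible in this unit.

**Theorem 3 (Extra Interviews).**

1. *For finite $k\ge2$, we have $\rho_k(R,k)=0$ for all $R$. For fixed $1\le C<k$,*
$$\liminf_{R\to\infty}\sqrt{2\ln R}\;\rho_k(R,C)\ge\ln(k/C)>0.$$
2. *For fixed $c>0$, the quantity $\sqrt{\ln R}\;\rho_\infty\big(R,\,c\sqrt{\ln R}\big)$ tends to zero as $R\to\infty$ if $c>\sqrt\pi/4$. It has a positive lower limit if $c<\sqrt\pi/4$.*

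*Proof.* (1) Equal slots with $\beta=\alpha_1$ give $N_a\ge N_{a'}$ everywhere, by Lemma 4.4. The lower bound is Lemma 4.3 with $j=k$ and $t_-\to\pi/2$.

(2) Let $c<\sqrt\pi/4$. Then $2\sqrt\pi c<\pi/2$, so we can choose $I$ with $\ell>2\sqrt\pi c$. In the second case of Lemma 4.3, $C\Lambda\to2\sqrt\pi c/\ell<1$. This proves the lower bound.

Let $c>\sqrt\pi/4$ and fix $L>0$. For large $R$, Lemmas 4.5 and 4.6(2) give a shortlist of size at most $c\sqrt{\ln R}\,\alpha_1$ with depth $\alpha_1$ whenever $r^*(\theta)\in[\tau,\tau+L/\tau]$. Let $|a'|=\alpha_1$. Lemma 4.4 gives three ranges:

- If $r^*(\theta)\le\tau$, then $F_a(\theta)=1$, because $N_a\ge\alpha_1/R$ at the point where $r^*=\tau$.
- If $\tau\le r^*(\theta)\le\tau+L/\tau$, then $F_a(\theta)\ge F_{a'}(\theta)$.
- Otherwise, $F_{a'}(\theta)-F_a(\theta)\le R\Phi^c(r^*(\theta))$.

By (1) and (4), the regret is at most $R\psi(\tau+L/\tau)\le e^{-L}/\tau$. Since $L$ is arbitrary, the claim follows. ∎

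## 5 Discussion and Extensions

In one stage, the score distributions contain everything needed for optimal selection. With a second stage they do not, and Theorems 2 and 3 measure the resulting loss.

*Equal rates and equal numbers.* For a fixed number of groups and large $R$, a quota attains the minimax regret to first order. It gives each group the same *number* of interviews. Demographic parity gives each group the same *rate*, and its regret is unbounded by Lemma 4.2.

*Scope of the examples.* Theorem 1 applies to every two-group pool that meets its observable condition. The pools behind Theorems 2 and 3 have small budgets and very unequal group sizes. Their regret is additive, and may be small relative to the utility itself. We have not determined the minimax regret for groups of comparable size, or its exact value at a fixed $R>1$.

*Learning from interviews.* As in [5], the shortlist is fixed before any quality is observed. A pilot round or past hiring records would allow $\sigma_W$ to be estimated, and our lower bounds do not cover such procedures. They show what this information is worth in the worst case.

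## A Omitted Proofs

### A.1 Proof of Lemma 4.3

All constants and error terms in this proof may depend on $I$, but not on $j$ or $C$.

**The types.** For $s,t\in I$, let
$$\sigma(s,t)=\sqrt{\tan s+\cot t},\qquad m(t)=\tau\int_{t_-}^t\frac{du}{2\sigma(u,u)\sin^2u},\qquad\theta(s)=m(s)+\tau\sigma(s,s).$$
Differentiating $\theta(s)-m(t)-\tau\sigma(s,t)$ in $t$ shows that
$$\frac{\theta(s)-m(t)}{\sigma(s,t)}=\tau\big(1+g(s,t)\big),\qquad g(s,t)=\frac1{\sigma(s,t)}\int_s^t\Big(\frac1{\sigma(s,u)}-\frac1{\sigma(u,u)}\Big)\frac{du}{2\sin^2u}.$$
The integrand has the sign of $u-s$, so $g(s,t)>0$ for $t\ne s$. Since $\sigma(s,s)^2=1/(\sin s\cos s)$, the integrand equals $\sigma(s,s)(u-s)/4+O((u-s)^2)$. Hence, on $I^2$ and for some $c_0>0$,
$$g(s,t)=\tfrac18(t-s)^2+O(|t-s|^3),\qquad g(s,t)\ge c_0(t-s)^2. \tag{6}$$

Divide $I$ into $j$ equal intervals and let $J$ be the set of their midpoints. Apply Lemma 4.1 to the types $(m(t),\cot t)$ for $t\in J$, with $b=\cot t_-$ and $\zeta=\tau^{-2}$.

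**The kernel.** Choose $c_1$ so that $\sigma(s,t)/\sigma(s,s)$ and its inverse are at most $1+c_1|s-t|$ on $I^2$. Define
$$K(s,t)=\exp\big(-\tau^2g(s,t)+c_1(1+\ln\tau)|s-t|\big).$$
By (6) and completing the square, $K(s,t)\le(1+o(1))e^{-c_0\tau^2(s-t)^2/2}$. We claim that
$$\max_{t\in J}\frac1j\sum_{s\in J}K(s,t)\le(1+o(1))\Lambda. \tag{7}$$

In the first case of the lemma, the grid spacing is at least $\ell\ln\tau/\tau$. The terms with $s\ne t$ sum to $o(1)$, and $K(t,t)=1$.

In the second case, the spacing is $o(1/\tau)$. By (6), $K(t+u/\tau,t)\to e^{-u^2/8}$, uniformly in $t$ and in bounded $u$. The Gaussian bound controls the remaining terms. The average in (7) is thus a Riemann sum, at most $(1+o(1))(\ell\tau)^{-1}\int e^{-u^2/8}du$. The integral equals $\sqrt{8\pi}$, which proves (7).

**The regret.** Let a shortlist $a$ take mass $w_t\alpha_1$ from group $t$, with $\sum_tw_t\le C$. By (7), some $s\in J$ satisfies
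$$\sum_tw_tK(s,t)\le(1+o(1))C\Lambda.$$
Take $\eta=\tan s$. Write $\sigma=\sigma(s,s)$ and $z=\ln(1/(C\Lambda))$, so that $0\le z\le\ln\tau$. Put $\theta=\theta(s)-z\sigma/\tau$.

The distance of type $t$ to $\theta$ is $\tau+y$, where
$$y=\tau g(s,t)-\frac{z\sigma}{\tau\sigma(s,t)}.$$
For large $R$ we have $y\ge-1$. Therefore
$$R\psi(\tau+y)\le\frac{R\phi(\tau)e^{-\tau y}}{(\tau-1)^2}=(1+o(1))\frac{e^{-\tau y}}\tau.$$
By the choice of $c_1$, it follows that
$$R\,\mathrm E\big(m(t)+\sigma(s,t)T-\theta\big)^+=R\,\sigma(s,t)\,\psi(\tau+y)\le(1+o(1))\frac\sigma\tau e^zK(s,t).$$
Since $e^zC\Lambda=1$, Lemma 4.1(2) gives
$$\mathcal V(a)-M\le\theta(s)+\frac\sigma\tau\big(1-z+o(1)\big).$$
Lemma 4.1(1), with all the weight on group $s$, gives
$$\mathcal V^{\rm opt}-M\ge m(s)+\sigma H(R)=\theta(s)+\frac\sigma\tau\big(1-o(1)\big).$$
So the regret is at least $\sigma(z-o(1))/(\tau\sqrt D)$. Finally,
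$$\frac{\sigma^2}D\ge\frac{\tan s}{\tan s+\cot t_-}\ge\sin^2t_-.$$
This proves the lemma when its right side is positive. Otherwise it follows from $\rho_j\ge0$. ∎

### A.2 Proof of Lemma 4.6

Fix a finite set $\mathcal X$ of types. For each scenario, choose a *leader*: a type $(m,\delta)\in\mathcal X$ of least distance. The *distance of the scenario* is that of its leader. Its *angle* $t\in(0,\pi/2]$ is defined by $\sin^2t=\eta/(\eta+\delta)$. All estimates below are uniform in $\mathcal X$.

**Step 1: exchanging two leaders.** For $i=1,2$, let $\omega_i=(\eta_i,\theta_i)$ have leader $\xi_i=(m_i,\delta_i)$, distance $r_i>0$ and angle $t_i$. Put $\sigma_{ij}=\sqrt{\eta_i+\delta_j}$, and let $\Sigma$ be the sum of these four numbers. Define
$$d_1=r_{\omega_1}(\xi_2)-r_1\ge0,\qquad d_2=r_{\omega_2}(\xi_1)-r_2\ge0.$$
Writing $\theta_1+\theta_2-m_1-m_2$ in two ways gives
$$d_1\sigma_{12}+d_2\sigma_{21}=r_1(\sigma_{11}-\sigma_{12})-r_2(\sigma_{21}-\sigma_{22}). \tag{8}$$
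By Cauchy–Schwarz,
$$\sigma_{12}\sigma_{21}\ge\sqrt{\eta_1\eta_2}+\sqrt{\delta_1\delta_2}=\sigma_{11}\sigma_{22}\cos(t_1-t_2).$$
Since $\sigma_{11}^2+\sigma_{22}^2=\sigma_{12}^2+\sigma_{21}^2$, we obtain
$$\sigma_{11}+\sigma_{22}-\sigma_{12}-\sigma_{21}=\frac{2(\sigma_{11}\sigma_{22}-\sigma_{12}\sigma_{21})}\Sigma\le\frac{\sigma_{11}\sigma_{22}}\Sigma(t_1-t_2)^2.$$
Together with (8), this gives
$$d_1\sigma_{12}+d_2\sigma_{21}\le r_1\frac{\sigma_{11}\sigma_{22}}\Sigma(t_1-t_2)^2+|r_1-r_2|\,|\sigma_{21}-\sigma_{22}|. \tag{9}$$

**Step 2: cells, and proof of (1).** Let $\tau\ge3$. A *cell* is a family of scenarios with distances in $[\tau/2,2\tau]$, in which any two distances and any two angles differ by at most $1/\tau$.

Among the leaders of a cell, let $\xi_1$ have the largest $\delta$, and let $\omega_1$ be a scenario of the cell that it leads. For any $\omega_2$ in the cell, $\sigma_{21}\ge\sigma_{22}$. So (9) gives
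$$d_2\le r_1(t_1-t_2)^2+|r_1-r_2|\le3/\tau.$$
Since $h(r_2+d_2)\le3\tau$,
$$\frac{P_{\omega_2}(\xi_1)}{P_{\omega_2}(\xi_2)}\ge e^{-d_2h(r_2+d_2)}\ge e^{-9}.$$
Thus weight $e^9$ on $\xi_1$ satisfies the inequality in (5) throughout the cell. The scenarios of distance $r_0$ split into at most $\lceil\pi\tau/2\rceil\le2\tau$ cells. This proves (1).

**Step 3: a sharper estimate away from the extreme angles.** Now consider the scenarios with distance in $[\tau,\tau+L/\tau]$. Fix $t_0\in(0,\pi/4)$ and $Q>0$, and let $\tau\to\infty$. Call a scenario *central* if its angle lies in $[t_0,\pi/2-t_0]$. By Step 2, all other scenarios are covered by total weight at most
$$2e^9\lceil L\rceil\lceil t_0\tau\rceil. \tag{10}$$

Take two central scenarios with $|t_1-t_2|\le Q/\tau$. We claim that their four numbers $\sigma_{ij}$ agree up to factors $1+o(1)$. Since $\delta_i=\eta_i\cot^2t_i$,
$$\delta_1/\delta_2=(1+o(1))\,\eta_1/\eta_2. \tag{11}$$
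This settles the claim if $\delta_1=\delta_2$. By symmetry, assume $\delta_1>\delta_2$. If $\eta_1\le\eta_2$, then (11) forces both ratios to be $1+o(1)$.

Suppose that $\eta_1>\eta_2$. The right side of (8) is nonnegative. Dividing it by $\delta_1-\delta_2$ gives the second inequality in
$$\frac{\sigma_{11}}{\sigma_{21}}\le\frac{\sigma_{11}+\sigma_{12}}{\sigma_{21}+\sigma_{22}}\le\frac{r_1}{r_2}=1+o(1).$$
The first inequality holds because $\sigma_{11}/\sigma_{21}\le\sigma_{12}/\sigma_{22}$. Hence $\eta_1-\eta_2=o(\sigma_{11}^2)$. As $\sigma_{11}^2\le\eta_1/\sin^2t_0$, we get $\eta_1/\eta_2=1+o(1)$. With (11), the claim follows.

Inequality (9) now reads
$$d_1+d_2\le\frac\tau4(t_1-t_2)^2+o(1/\tau).$$
Put $K_{ij}=P_{\omega_i}(\xi_j)/P_{\omega_i}(\xi_i)$. On the distances involved, $h=(1+o(1))\tau$. Therefore
$$\sqrt{K_{12}K_{21}}\ge(1-o(1))\,e^{-\tau^2(t_1-t_2)^2/8}. \tag{12}$$

**Step 4: duality, and proof of (2).** Take finitely many central scenarios $\omega_i$. By linear programming duality, the least total weight that satisfies the inequality in (5) for all of them equals the largest $S=\sum_ig_i$ subject to
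$$g_i\ge0,\qquad\sum_ig_i\frac{P_{\omega_i}(\xi)}{P_{\omega_i}(\xi_i)}\le1\quad\text{for all }\xi\in\mathcal X.$$
Multiply the constraint for $\xi_j$ by $g_j$, sum over $j$, and use the inequality of arithmetic and geometric means:
$$S\ge\sum_{i,j}g_ig_jK_{ij}\ge\sum_{i,j}g_ig_j\sqrt{K_{ij}K_{ji}}. \tag{13}$$

Let $f(u)=e^{-\tau^2u^2/4}\,\mathbf 1_{|u|\le Q/(2\tau)}$. Then $\int f=2\sqrt\pi\,\kappa_Q/\tau$, where $\kappa_Q$ depends only on $Q$ and tends to $1$ as $Q\to\infty$. Also
$$\int f(u-t_i)f(u-t_j)\,du\le\frac{\sqrt{2\pi}}\tau\,e^{-\tau^2(t_i-t_j)^2/8}\,\mathbf 1_{|t_i-t_j|\le Q/\tau}.$$
For large $\tau$, the function $\sum_ig_if(\cdot-t_i)$ is supported in $[0,\pi/2]$. By (12), (13) and Cauchy–Schwarz,
$$S\ge(1-o(1))\frac\tau{\sqrt{2\pi}}\int\Big(\sum_ig_if(u-t_i)\Big)^2du\ge(1-o(1))\frac\tau{\sqrt{2\pi}}\cdot\frac2\pi\cdot\frac{4\pi\kappa_Q^2S^2}{\tau^2}.$$
Hence
$$S\le(1+o(1))\frac{\sqrt{2\pi}}{8\kappa_Q^2}\,\tau.$$

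This bound does not depend on the finite family. The weight vectors obeying it form a compact set, and each scenario imposes a closed constraint. So one such vector covers all central scenarios.

Add the weights counted in (10), and let $C$ be the resulting bound on the total. Then
$$\limsup_{R\to\infty}\frac C\tau\le\frac{\sqrt{2\pi}}{8\kappa_Q^2}+2e^9\lceil L\rceil t_0.$$
We may take $Q$ arbitrarily large and $t_0$ arbitrarily small. Since $\sqrt{2\pi}\,\tau/8\sim\frac14\sqrt{\pi\ln R}$, this proves (2). ∎
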